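\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\hum}{\mathrm{h}}
\newcommand{\aut}{\mathrm{a}}

\title{\LARGE \bf
A Short Proof of Optimal Tolling \\ for Traffic Networks with Mixed Autonomy
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Roads shared by human drivers and autonomous vehicles can have many selfish equilibria, with very different total delays. A toll that makes the best routing an equilibrium may therefore leave bad equilibria in place. For parallel roads with affine latencies, Lazar, Coogan, and Pedarsani designed tolls under which \emph{every} equilibrium is socially optimal. Existing proofs first determine how the vehicle types share roads in an optimal routing, then exclude other equilibria by case analysis. We give a proof that needs neither step. On the line through the optimal routing and any equilibrium, the social cost is concave and has an interior minimum, so it is constant. The argument requires neither strictly increasing latencies nor any condition on the asymmetry between the vehicle types.
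\end{abstract}

\section{INTRODUCTION}
\label{sct:intro}
Drivers who choose their own routes ignore the delay they impose on others, and tolls are the classical remedy. With a single vehicle type, it is usually enough to check that an optimal routing is an equilibrium under the tolls, since the equilibrium is essentially unique. This reasoning fails in mixed autonomy. The two vehicle types congest a road by different amounts, the ratio varies from road to road, and the social cost need not be convex.

Lazar, Coogan, and Pedarsani \cite[Theorem~2]{lcp} overcame this for parallel roads with affine latencies. Their scheme starts from an optimal routing, equalizes the cost of all the choices made in that routing, and places a prohibitive toll on every other choice. They prove that all resulting equilibria minimize social cost. We show that this follows from an elementary fact: a concave function on an interval that attains its minimum at an interior point is constant.

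This paper does two things:
\begin{itemize}
	\item We prove the tolling theorem of \cite{lcp} in three short paragraphs, with no auxiliary results, fewer hypotheses, and an explicit value for the prohibitive toll.
	\item Separately, under the original hypotheses, we give brief proofs of the accompanying claims in \cite{lcp} that at most one road is shared and that the equilibrium routing is unique. The tolling theorem uses neither. \\
\end{itemize}

\noindent \textbf{Previous Work. } The equilibrium concept is due to Wardrop \cite{wardrop}, and its formulation as a variational inequality to Smith \cite{smith}. Beckmann \emph{et al.} \cite{beckmann} treat tolls for one vehicle type. Dafermos \cite{dafermos} gives link tolls and path tolls for several types, and the scheme of \cite{lcp} builds on her path tolls. Mehr and Horowitz \cite{mehr} show that marginal cost tolls make all equilibria optimal when the asymmetry between the types is the same on every road.

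The proof in \cite{lcp} first uses a Hessian calculation to argue that an optimal routing has at most one mixed road. It then splits the network, applies a uniqueness result of Dafermos to each part, and treats the mixed road by cases, using monotonicity of the equilibrium cost in the demand. Lazar and Pedarsani \cite{multitype} extend the scheme to many vehicle types. They find an optimal routing whose bipartite graph of roads and types is acyclic, then exclude a second equilibrium by following two alternating chains of flow changes through that graph. The refinement in \cite[Theorem~5]{differentiation} also relies on acyclicity. These are the only proofs we know of for this scheme. A short proof is known for a different scheme, namely marginal cost tolls fixed at an optimal routing \cite[Theorem~1]{differentiation}; we compare with it in Remark~\ref{rem:marginal}.

We borrow two ideas from these works. Testing the tolled variational inequality at the optimal routing is the key step of \cite[Theorem~1]{differentiation}. Expanding the quadratic social cost along a line through an optimal routing is used in \cite[Theorem~1]{multitype} to remove cycles. Our observation is that if the line is aimed at an equilibrium, the variational inequality makes the cost concave along it, and the structure of the optimal routing becomes irrelevant.

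\section{MODEL}
\label{sct:model}
We use the model of \cite{lcp}. There are $n$ parallel roads, indexed by $i\in[n]=\{1,\ldots,n\}$, and two vehicle types $j\in\{\hum,\aut\}$, human-driven and autonomous. Type $j$ has a fixed nonatomic demand $\bar f^j\ge 0$. A \emph{routing} is a vector $f=(f_i^j)$ of nonnegative flows with $\sum_i f_i^j=\bar f^j$ for both types.

Road $i$ has total flow $x_i(f)=f_i^\hum+f_i^\aut$ and \emph{latency}
\begin{equation}\label{eq:latency}
	\ell_i(f)=k_i a_i f_i^\hum+a_i f_i^\aut+t_i \; ,
\end{equation}
where $k_i,a_i,t_i\ge 0$. Every routing satisfies $0\le \ell_i(f)\le L$, where
\begin{equation*}
	L=\max_{i\in[n]}\,\bigl(k_i a_i\bar f^\hum+a_i\bar f^\aut+t_i\bigr) \; .
\end{equation*}
The \emph{social cost}, which does not count tolls, is
\begin{equation*}
	C(f)=\sum_{i\in[n]}x_i(f)\,\ell_i(f) \; .
\end{equation*}
A routing is \emph{socially optimal} if it minimizes $C$. One exists by compactness. \\

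\noindent \textbf{Equilibria. } A user of type $j$ on road $i$ pays a toll $\tau_i^j$ and experiences the cost $c_i^j(f)=\ell_i(f)+\tau_i^j$. A routing $f$ is an \emph{equilibrium} if each type uses only its cheapest roads:
\begin{equation*}
	f_i^j>0 \;\Longrightarrow\; c_i^j(f)\le c_{i'}^j(f) \quad \forall i'\in[n] \; .
\end{equation*}

\section{EFFICIENCY AND TOLLING}
\label{sct:tolling}
We first prove the tolling theorem. We then turn to the separate question of whether the equilibrium routing is unique, and close with an example. \\

\noindent \textbf{Optimality of all equilibria. } The tolls below are exactly those of \cite[Theorem~2]{lcp}. That theorem also assumes that $a_i,k_i>0$ on every road and that $k_i=1$ on at most one road. We need neither assumption.

\begin{theorem}\label{thm:tolls}
	Let $f^*$ be any socially optimal routing for parallel roads with latencies \eqref{eq:latency}. Choose any $\mu\in\mathbb{R}$ and any $P>\mu+L$, and set
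	\begin{equation}\label{eq:tolls}
		\tau_i^j=
		\begin{cases}
			\mu-\ell_i(f^*) & \text{if } f_i^{*j}>0 \; ,\\
			P & \text{if } f_i^{*j}=0 \; .
		\end{cases}
	\end{equation}
	Then $f^*$ is an equilibrium, and every equilibrium $f$ satisfies $C(f)=C(f^*)$.
\end{theorem}
\begin{proof}
	Call road $i$ \emph{open} to type $j$ if $f_i^{*j}>0$. Given a routing $f$, put $d=f-f^*$ and $\delta_i=\ell_i(f)-\ell_i(f^*)$. Under $f$, an open road costs $\mu+\delta_i\le\mu+L<P$, and any other road costs at least $P$. Taking $f=f^*$ shows that $f^*$ is an equilibrium.

	Now let $f$ be any equilibrium. A type with positive demand has an open road, so in $f$ it uses only open roads, and among those only the ones with least $\delta_i$. In $f^*$ it spreads the same demand over its open roads. Hence $\sum_i f_i^j\delta_i\le\sum_i f_i^{*j}\delta_i$, which also holds for a type with zero demand. That is,
	\begin{equation}\label{eq:vi}
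		\sum_{i\in[n]} d_i^j\,\delta_i\le 0 \; , \qquad j\in\{\hum,\aut\} \; .
	\end{equation}

	Since $f$ uses only open roads, $d_i^j=0$ wherever $f_i^{*j}=0$. So there is an $\varepsilon>0$ such that $f^*+sd$ is a routing for all $s\in[-\varepsilon,1]$. As the latencies are affine, its social cost is
	\begin{equation*}
		\phi(s)=\sum_{i\in[n]}\bigl(x_i(f^*)+s(d_i^\hum+d_i^\aut)\bigr)\bigl(\ell_i(f^*)+s\delta_i\bigr) \; .
	\end{equation*}
	By \eqref{eq:vi} the coefficient of $s^2$ is nonpositive, so $\phi$ is concave. By optimality of $f^*$, its minimum on $[-\varepsilon,1]$ is attained at the interior point $0$. Thus $\phi$ is constant, and $C(f)=\phi(1)=\phi(0)=C(f^*)$.
\end{proof}

\begin{remark}\label{rem:general}
	The same proof applies to any network and any number of vehicle types, provided tolls are charged per path. Take finitely many populations, each with a fixed demand and a finite set of paths, and let $p$ range over the population--path pairs. Suppose each path latency $\ell_p(f)$ is affine in $f$ and lies in $[0,L]$ for all routings, and let $C(f)=\sum_p f_p\ell_p(f)$. Charge $\mu-\ell_p(f^*)$ if $f_p^*>0$, and $P$ otherwise. Then \eqref{eq:vi} holds for each population, summed over its paths. The sum of these inequalities says that the coefficient $\sum_p d_p\delta_p$ of $s^2$ is nonpositive.
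\end{remark}

\begin{remark}\label{rem:marginal}
	The tolls in \cite[Theorem~1]{differentiation} are $x_i(f^*)\,\partial\ell_i/\partial f_i^j$. One could transfer that result to \eqref{eq:tolls} by confining equilibria to open roads as above, reproving the result for the game restricted to those roads, and using Lagrange multipliers to show that the two schemes differ there by a constant for each type. That route still needs the confinement step and the variational inequality. The concavity argument replaces all the rest. \\
\end{remark}

\noindent \textbf{Uniqueness of the routing. } In the generality of Theorem~\ref{thm:tolls} there can be many equilibria, for instance when two identical roads with $k_i=1$ each carry half of both types in $f^*$. The additional hypotheses of \cite{lcp} exclude this. Call a road \emph{mixed} if it carries positive flow of both types. We first recover the separation property of \cite[Theorem~1]{lcp}, using the two-road case of the exchange in \cite{multitype}.

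\begin{proposition}\label{prop:separation}
	Suppose that $a_i>0$ on every road and that $k_i=1$ on at most one road. Then a socially optimal routing $f^*$ has at most one mixed road.
\end{proposition}
\begin{proof}
	Put $b_i=a_i(k_i-1)$, so that road $i$ contributes $x_i(a_ix_i+b_if_i^\hum+t_i)$ to $C$. Suppose that two roads, say $1$ and $2$, are mixed in $f^*$, with total flows $x_1,x_2>0$. Move $s$ units of human-driven flow from road $2$ to road $1$, and $s$ units of autonomous flow the other way. For small $|s|$ both roads stay mixed, their total flows are unchanged, and $C$ changes by $s(b_1x_1-b_2x_2)$. Hence $b_1x_1=b_2x_2$, and all these routings are optimal.

	At each of them, autonomous flow can be moved in either direction between the two roads, so $\partial C/\partial f_1^\aut=\partial C/\partial f_2^\aut$:
	\begin{align*}
		&2a_1x_1+b_1(f_1^{*\hum}+s)+t_1 \\
		&\qquad =2a_2x_2+b_2(f_2^{*\hum}-s)+t_2 \; .
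	\end{align*}
	Comparing coefficients of $s$ gives $b_1=-b_2$. Then $b_1(x_1+x_2)=0$, so $b_1=b_2=0$ and $k_1=k_2=1$, a contradiction.
\end{proof}

This argument includes the case $b_1=-b_2\ne0$, in which the Hessian determinant $-(b_1+b_2)^2$ computed in \cite{lcp} vanishes. Uniqueness now follows by weighting the two inequalities in \eqref{eq:vi}, much as Mehr and Horowitz \cite{mehr} rescale one vehicle type in homogeneous networks.

\begin{proposition}\label{prop:unique}
	In Theorem~\ref{thm:tolls}, suppose also that $a_i,k_i>0$ on every road and that $k_i=1$ on at most one road. Then $f^*$ is the only equilibrium.
\end{proposition}
\begin{proof}
	By Proposition~\ref{prop:separation}, there is a road $m$ such that no other road is mixed in $f^*$. Let $f$ be an equilibrium and $d=f-f^*$. Multiply \eqref{eq:vi} for $j=\hum$ by $k_m$ and add \eqref{eq:vi} for $j=\aut$ to obtain
	\begin{equation*}
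		\sum_{i\in[n]}a_i\,(k_m d_i^\hum+d_i^\aut)(k_i d_i^\hum+d_i^\aut)\le 0 \; .
	\end{equation*}
	The term $i=m$ is $a_m$ times a square. A road $i\ne m$ is open to at most one type, so $d_i^\hum d_i^\aut=0$ and its term equals $a_i\bigl(k_mk_i(d_i^\hum)^2+(d_i^\aut)^2\bigr)$. Hence $d$ vanishes on all roads other than $m$. Since $\sum_i d_i^j=0$ for both types, it vanishes on road $m$ too.
\end{proof}

\emph{Example. } The two-road network of \cite[Fig.~1]{lcp} shows why the proof of Theorem~\ref{thm:tolls} needs the point $s=0$ to be both interior and a minimum. Take unit demands, $k>1$, and
\begin{equation*}
	\ell_1=kf_1^\hum+f_1^\aut \; , \qquad \ell_2=f_2^\hum+kf_2^\aut \; .
\end{equation*}
For $u\in[0,1]$, let $g(u)$ be the routing with $f_1^\hum=f_2^\aut=u$ and $f_1^\aut=f_2^\hum=1-u$. Both roads have latency $1+(k-1)u$, so $C(g(u))=2+2(k-1)u$. The routing $g(0)$ is optimal, since every routing has $C\ge x_1^2+x_2^2\ge 2$.

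If we drop the toll $P$ and charge everyone $\mu-\ell_i(g(0))$, then all tolls are equal and every $g(u)$ is an equilibrium. The cost is concave along this segment, but its minimum lies at an endpoint beyond which there are no routings. If we instead build \eqref{eq:tolls} from $g(1/2)$, all tolls are again equal, and the base point is interior but not a minimum. In both cases an equilibrium of cost $2k$ survives. The tolls \eqref{eq:tolls} built from $g(0)$ leave only $g(0)$.

\section{CONCLUSION AND FUTURE WORK}
\label{sct:conclusion}
We proved the tolling theorem of \cite{lcp} by examining the social cost along a single line. Each part of the toll has one role: the prohibitive toll lets the line extend past the optimal routing, and the equalizing toll makes the cost concave along it. The separation of vehicle types enters only when one asks for a unique routing.

The proof suggests two questions.
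\begin{itemize}
	\item Affine latencies are used only to pass from \eqref{eq:vi} to concavity. For which nonlinear latencies do the tolls \eqref{eq:tolls} remain optimal?
	\item The tolls are computed from an exact optimum. How much efficiency can be lost when the demands or the latency parameters are known only approximately?
\end{itemize}

\end{document}
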